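# A Kraft inequality for the exact simulation of coins

Claude

*Autonomous unpublished manuscript*

## Abstract

An algorithm has $d$ coins with an unknown vector $p$ of heads probabilities. It must output a bit that equals 1 with probability exactly $f(p)$, where $f$ is a known function with values in $(0,1)$. Such an algorithm can be made faster at some values of $p$ at the expense of others. We determine all possible trade-offs for the expected number of flips, when $p$ ranges over a fixed compact convex body in $(0,1)^d$ or a dense subset of it. For every $f$, a budget $c(p)$ can be met at all $p$ simultaneously if and only if it can be divided among levels of accuracy so that each share satisfies an explicit inequality of Kraft type. The equivalence holds up to a factor that depends only on the body. The iterated logarithm in Karp and Kleinberg's second simulation lemma corresponds to a step function. The same obstruction can make the expected time infinite: there is a $C^2$ function of one coin that can be simulated in $O(1)$ expected flips at any one prescribed bias, although each of its simulations has infinite expected time at some bias.

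## 1 Introduction

**1.1 Problem Statement and Main Results** Karp and Kleinberg [6] build their algorithms for noisy binary search on optimal ways of simulating one coin with another. Turning a coin of unknown bias $\frac12\pm\varepsilon$ into a strongly biased coin takes about $\varepsilon^{-2}\log\log(1/\varepsilon)$ flips. The iterated logarithm is not needed at any single value of $\varepsilon$. It is the price of serving all values with one algorithm. We determine the corresponding price for an arbitrary target coin.

Let $J\subset(0,1)^d$ be compact and convex with nonempty interior, and let $S$ be a dense subset of $J$. (Allowing $S\ne J$ lets the target have jumps.) The algorithm has $d$ coins with unknown heads probabilities $p\in S$. In each *round* it flips every coin once. Counting single flips would change our bounds by a factor of at most $d$. Computation and private randomness are free.

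A *procedure* is an algorithm whose number of rounds $N$ is at least 1 and is almost surely finite for every $p\in S$. A *simulation* of $f:S\to(0,1)$, also called a Bernoulli factory, is a procedure whose output bit $Y$ satisfies $\Pr_p(Y=1)=f(p)$ for every $p\in S$.

Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $J$. We write $|\cdot|$ for the maximum norm, and put $B_k(p)=\{q\in S:|q-p|\le2^{-k}\}$ for integers $k\ge0$. A *quadratic* is a polynomial of degree at most 2.

DEFINITION 1.1. For $F:S\to(0,1]$ let
$$\omega_k(F;p)=\inf_{Q\text{ quadratic}}\ \sup_{B_k(p)}|F-Q|,$$
$$M_k=\sup_{B_k(p)}F,\qquad \mu_k=\inf_{q\in S}F(q)\exp(4^k|q-p|^2).$$
Let $h_k(F;p)=M_k$ if $M_k>2\mu_k$, and $h_k(F;p)=0$ otherwise. The *defect* of $f$ is
$$\rho_k(p)=\max\{\omega_k(f;p),\ h_k(f;p),\ h_k(1-f;p)\}.$$

The defect lies in $[0,1]$ and is nonincreasing in $k$. The terms $h_k$ account for values close to 0 or 1, and they vanish when $\frac13\le f\le\frac23$. For example, suppose $f(p)\ge\frac12$ and $f$ takes the value $\delta$ at distance $\varepsilon$ from $p$. Then $h_k(f;p)\ge\frac12$ as long as $4^k<\varepsilon^{-2}\ln\frac1{4\delta}$.

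DEFINITION 1.2. A *level* is a number $a\in\{\frac12,\frac14,\frac18,\dots\}$. A *schedule* consists of a function $n_a:S\to[1,\infty)$ for each level. Its *cost* at $p$ is $\sum_a a\,n_a(p)$. Given an array $\rho_k(q)\ge0$, nonincreasing in $k$, the schedule is *admissible for $\rho$* if, for every level $a$ and every $q\in S$,
$$\sum_{k:\ \rho_k(q)>a}\ \ \sup_{p\in B_k(q)}\exp\big(-4^{-k}n_a(p)\big)\ \le\ \frac12. \tag{1.1}$$

THEOREM 1.1. *There is a constant $C$, depending only on $J$, with the following property. Let $f:S\to(0,1)$ have defect $\rho$, and let $c:S\to[1,\infty]$ be arbitrary. Each statement below implies the other two with $c$ replaced by $Cc$.*

- **(A)** *Some simulation of $f$ has $\mathbb E_pN\le c(p)$ for all $p\in S$.*
- **(B)** *Some procedure has $\mathbb E_pN\le c(p)$ and $\Pr_p(N\ge4^k)\ge\rho_k(p)/2$ for all $p\in S$ and $k\ge0$.*
- **(C)** *Some schedule admissible for $\rho$ has cost at most $c(p)$ for all $p\in S$.*

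Statement (B) makes no demand on the output. Thus producing an exact $f(p)$-coin is no harder than waiting long enough with the right probabilities. Statement (C) is a system of inequalities that can be read off from $f$. The next theorem shows that these inequalities cannot be checked one bias at a time.

THEOREM 1.2. *Let $S=J=[\frac14,\frac34]$. There are a $C^2$ function $f:J\to[\frac12,\frac35]$ and a constant $C$ such that:*

1. *For every $p\in J$, some simulation of $f$ on $J$ has $\mathbb E_pN\le C$.*
2. *For every simulation of $f$ on $J$, some $p\in J$ has $\mathbb E_pN=\infty$.*

**1.2 A Naive Schedule** Each term of (1.1) is at most $\frac12$, so every admissible schedule satisfies
$$n_a(p)\ge4^k\ln2\qquad\text{whenever }\rho_k(q)>a\text{ and }p\in B_k(q). \tag{1.2}$$
Put $\bar\rho_k(p)=\sup_{q\in B_k(p)}\rho_k(q)$. The simplest way to satisfy (1.1) is to choose, for each level, numbers $t_k$ with $\sum_ke^{-t_k}\le\frac12$ and to set
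$$n_a(p)=1+\sum_{k:\ \bar\rho_k(p)>a}4^kt_k. \tag{1.3}$$
Here and later we use the fact that $x\le\sum_{a<x}a\le2x$ for $x\in[0,1]$. The upper bound holds for all $x\ge0$.

COROLLARY 1.1. *The function $f$ has a simulation if and only if $\bar\rho_k(p)\to0$ for every $p\in S$. In that case, for each $p$, the infimum of $\mathbb E_pN$ over simulations of $f$ is of order*
$$T(p)=1+\sum_k4^k\bar\rho_k(p).$$
*Moreover, a single simulation has $\mathbb E_pN\lesssim1+\sum_k4^k\bar\rho_k(p)\ln(k+2)$ for all $p$.*

*Proof.* By (1.2), an admissible schedule forces $\bar\rho_k(p)\to0$ and has cost $\gtrsim T(p)$. Conversely, if $\bar\rho_k\to0$ pointwise, then (1.3) is finite and admissible. The choice $t_k=3\ln(k+2)$ gives the last assertion. To favor a given point $p$, take $t_k=2+|k-u_a|$, where $u_a$ is the last $k$ with $\bar\rho_k(p)>a$, or 0 if there is none. Then $n_a(p)\lesssim4^{u_a}$, so the cost at $p$ is $O(T(p))$. Apply Theorem 1.1. □

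The schedule (1.3) uses the same weights everywhere in $S$, and the corollary leaves a factor $\ln(k+2)$ between its bounds. By Theorem 1.2 this gap can separate finite from infinite expected time. Theorem 1.1 closes it.

**1.3 From Schedules to Simulations** An admissible $n_a$ yields a sequential estimator that locates $p$ well enough to reduce the defect to $a$. We run this estimator with probability $a$. Its answer already gives a coin whose heads probability $\Psi$ is within a constant factor of $f$ (Section 2).

If the target is bounded away from 0 and 1, we write it as a sum of smooth corrections of size $a$. Each correction is estimated without bias at the scale where the estimator stopped (Section 3). A general $f$ is reduced to the bounded ratio $f/\Psi$ (Section 4). The schedule for that ratio comes from applying our lower bound to an auxiliary procedure. The lower bound itself extracts an admissible schedule from any stopping rule (Section 5).

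**1.4 Applications and Earlier Work** Taking $c$ constant in Theorem 1.1 gives the optimal worst-case expected time, up to a constant factor. Taking $c$ to be a multiple of $T$ decides whether one simulation is optimal at every bias, up to a constant factor. Also, $f$ has a simulation with finite expected time throughout $S$ exactly when some admissible schedule has finite cost throughout $S$.

As an example, let $S=[\frac14,\frac34]\setminus\{\frac12\}$, and let $f=\frac13$ to the left of $\frac12$ and $f=\frac23$ to the right. Then $\rho_k(q)=\frac16$ if $|q-\frac12|<2^{-k}$, and $\rho_k(q)=0$ otherwise. Let $c(p)=4^jt_j$ when $2^{-j-1}<|p-\frac12|\le2^{-j}$, with $t_j\ge1$. Some multiple of $c$ is attainable if and only if $\sum_je^{-Kt_j}<\infty$ for some $K$. For necessity, let $q\to\frac12$ in (1.1) at level $\frac18$. For sufficiency, put $n_a=Kc$ with $K$ large, and bound the left side of (1.1) by $\sum_j\sum_{k\le j+1}\exp(-K4^{j-k}t_j)$. Thus $t_j$ may be of order $\log j$ but not $o(\log j)$. This is the iterated logarithm of [6], which goes back to Farrell [3]. Chen and Li [1] refined the lower bound for this sign problem.

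Keane and O'Brien [7] determined which functions of one coin can be simulated, and Paes Leme and Schneider [12] treated several coins. Nacu and Peres [10] showed that exponential tails correspond to analyticity. They proved that finite expected time requires a Lipschitz function and left the converse open. After their Proposition 10 they suggest that $C^2$ should suffice. Theorem 1.1 supplies the exact criterion on closed subintervals of $(0,1)$, and Theorem 1.2 refutes that suggestion.

The closest general result is that of Holtz, Nazarov and Peres [4], who characterize the Hölder classes of noninteger order by power-law tails of $N$. Taylor [15] relates uniform tail bounds for dice to polynomial approximation. Both concern tail bounds of a prescribed form, rather than arbitrary budgets. Optimal orders of expected time are known for linear functions (Huber [5]) and for certain power series (Mendo [9]). The preprint [16] considers a related question, unbiased estimation with uniformly bounded expected time and second moment.

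Several of our tools are borrowed. The method of counting disjoint ranges of running times comes from [6, Theorem 6.2]. Sampling one term of a telescoping series is a standard way to remove bias [13], and debiasing and pilot samples are used for Bernoulli factories in [8, 11]. Our partitions of unity are Whitney's [14], and the last step of Section 4 is the Bernoulli race [2].

We do not determine how the constants behave when $d$ grows or when $J$ approaches the boundary of the cube. We also do not address the computation needed to find a good schedule.

## 2 A locating algorithm

For $E\subset\mathbb R^d$, a *$j$-cutoff of $E$* is a smooth function with values in $[0,1]$ that equals 1 within distance $2^{-j}$ of $E$, vanishes at distance $2\cdot2^{-j}$ or more, and has derivatives of order $s\le d+3$ bounded by $O(2^{js})$. One is obtained by mollifying the indicator of a neighborhood of $E$.

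Fix a schedule admissible for some array $\rho$, and fix a level $a$. Let $k_a(q)$ be the least $k$ with $\rho_k(q)\le a$. By (1.2) it is finite, and
$$4^{k_a(q)}\le6\,n_a(q). \tag{2.1}$$
Put $K=8(13+\log_2 4d)$, so that $K\ln2\ge64$. Let $A_j=\{p\in S:Kn_a(p)\le4^j\}$, and let $\Lambda_j$ be a $j$-cutoff of $A_j$.

The *locator* for level $a$ works in stages $j=0,1,\dots$. In stage $j$ it performs $2d\cdot4^j$ fresh rounds, computes the vector $\hat x$ of heads frequencies, and stops with probability $\Lambda_j(\hat x)$. On stopping, it returns the stage $j^*=j$ and a point $u\in A_j$ with $|u-\hat x|<2\cdot2^{-j}$. Its number of rounds is at least $4^{j^*}$ and is $O(4^{j^*})$.

LEMMA 2.1. *Let $q\in S$ be the true bias, and let $\kappa=k_a(q)$.*

1. *The locator halts almost surely, and $\mathbb E_q4^{j^*}\lesssim n_a(q)$.*
2. *For every $t\ge0$,*
$$\Pr\nolimits_q\big(u\notin B_\kappa(q)\ \text{ and }\ n_a(u)|u-q|^2\ge t\big)\le\tfrac12e^{-12t}.$$
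3. *With probability at least $\frac12$, both $u\in B_\kappa(q)$ and $j^*\ge\kappa+2$.*

*Proof.* Once $4^j\ge Kn_a(q)$ we have $q\in A_j$. Stage $j$ then stops whenever $|\hat x-q|\le2^{-j}$, which has probability at least $\frac78$ by Chebyshev's inequality. This proves (1).

For $k<\kappa$ let $\nu_k=4^{-k}\inf_{B_k(q)}n_a$. Then $\nu_k\ge\ln2$ and $\sum_{k<\kappa}e^{-\nu_k}\le\frac12$. On the event in (2), there is a $k$ with $0\le k<\kappa$ and $2^{-k-1}<|u-q|\le2^{-k}$. Put $m_k=\max(\nu_k,t)$. The stopping stage $j$ satisfies
$$4^{j-k}\ge K4^{-k}n_a(u)\ge Km_k\ge64.$$
Hence $|\hat x-q|>2^{-k-1}-2^{1-j}\ge2^{-k-2}$. By Hoeffding's inequality, this deviation has probability at most $2d\exp(-4^{j-k}/8)$ in stage $j$. Summing over the possible $j$ gives at most
$$4d\,e^{-Km_k/8}\le e^{-13m_k}\le e^{-\nu_k-12t}.$$
Summing over $k$ proves (2).

Taking $t=0$ shows that $u\in B_\kappa(q)$ with probability at least $\frac12$. On this event, if $\kappa\ge1$, then (1.2) gives $4^{j^*}\ge K4^{\kappa-1}\ln2\ge4^{\kappa+2}$. If $\kappa=0$, use $4^{j^*}\ge K$. □

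We record a consequence of Definition 1.1. If $h_k(F;p)<F(p)$, then $h_k(F;p)=0$, so $M_k\le2\mu_k$. Since $\mu_k\le F(p)\le M_k$, it follows that
$$F(q)\ge\tfrac12F(p)e^{-4^k|q-p|^2}\ \text{ on }S,\qquad \tfrac16F(p)<F\le2F(p)\ \text{ on }B_k(p). \tag{2.2}$$

PROPOSITION 2.1. *Assume (C). There is a procedure $\mathcal P$, which outputs 1 with some probability $\Psi(q)$ and otherwise outputs 0, such that for all $q\in S$ and $k\ge0$,*
$$\mathbb E_qN\lesssim c(q),\qquad \Pr\nolimits_q(N\ge4^k)\ge\tfrac12\rho_k(q),\qquad \tfrac1{12}f(q)\le\Psi(q)\le6f(q).$$
*In particular, (C) implies (B).*

*Proof.* Choose level $a$ with probability $a$, run its locator, and output 1 if $f(u)>a$. Lemma 2.1(1) bounds the expected time. If $a<\rho_k(q)$ then $k<k_a(q)$, so $N\ge4^k$ with conditional probability at least $\frac12$. Summing over these levels gives the second bound.

Let $\psi_a(q)$ be the probability of output 1 given the level. Suppose $f(q)\ge6a$. Then (2.2) applies at $q$ with $k=k_a(q)$, and shows that $f>a$ on $B_k(q)$. Thus $\psi_a(q)\ge\frac12$, and summing over these levels gives $\Psi(q)\ge f(q)/12$.

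Next suppose $f(q)=\frac a2e^{-L}$ with $L\ge0$, and that $f(u)>a$. Then $u\notin B_k(q)$ for $k=k_a(q)$. Otherwise we would have $M_k>a\ge2f(q)\ge2\mu_k$ at $q$, and so $\rho_k(q)>a$. Also, (2.2) applies at $u$ with $k=k_a(u)$. Together with (2.1) it gives $6n_a(u)|u-q|^2\ge L$. Lemma 2.1(2) now yields $\psi_a(q)\le\frac12e^{-2L}=2f(q)^2/a^2$. Therefore
$$\Psi(q)\le\sum_{a<2f(q)}a+\sum_{a\ge2f(q)}\frac{2f(q)^2}{a}\le6f(q).\qquad\square$$

## 3 Targets bounded away from 0 and 1

Call a function *smooth at scale $h$* at $x$ if it is $C^{d+3}$ near $x$ and its derivatives of order $s$ at $x$ are $O(h^{-s})$ for $0\le s\le d+3$. This property is preserved by products of two functions, and by reciprocals of functions that are at least $\frac12$. We use three standard facts.

**(F1)** If $\hat x$ is the frequency vector of a fixed number of rounds, the Bernstein operator $F\mapsto(p\mapsto\mathbb E_pF(\hat x))$ does not increase the supremum of any partial derivative over $[0,1]^d$.

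**(F2)** Let $x\in J$ and $h\le1$. A quadratic bounded by 1 on $\{q\in S:|q-x|\le h\}$ has derivatives of order $s$ at $x$ that are $O(h^{-s})$. Indeed, $x+h(J-x)$ contains a cube of side $\gtrsim h$ in which $S$ is dense, and all norms on quadratics are equivalent.

**(F3)** A function smooth at scale $h$ throughout $J$ extends to $\mathbb R^d$ with weak derivatives of order $s\le d+3$ bounded by $O(h^{-s})$. This is Whitney's extension theorem, whose constant does not depend on the closed set [14, Ch. VI, Theorem 4], applied to the convex set $J/h$.

A *signed simulation* of $F$ is a procedure with output in $[-1,1]$ and mean $\eta F(p)$. Here $\eta\in(0,1]$ is a known constant depending only on $J$. It can always be decreased by scaling the output.

LEMMA 3.1. (SIMULATION AT ONE SCALE) *A function $F$ that is smooth at scale $h=2^{-j}$ throughout $J$ has a signed simulation with $O(4^j)$ expected rounds.*

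*Proof.* We start with exponentials. Given a real $t$, put $\lambda=1+t^2$ and $\beta=\arcsin(t/2\lambda)$. Flip a coin of bias $y$ a Poisson($\lambda$) number of times, and let $\Delta$ be the number of heads minus the number of tails. Then
$$\mathbb E\,e^{i\beta\Delta}=e^{-\lambda(1-\cos\beta)}\,e^{it(y-1/2)},\qquad \lambda(1-\cos\beta)\le\lambda\sin^2\beta\le\tfrac14 .$$
Normalizing and multiplying over the coins gives an unbiased estimator of $e^{i\xi\cdot p}$. Its modulus is at most $e^{d/4}$, and it uses $O(1+|\xi|^2)$ expected rounds.

Next suppose that $F$ is defined on $\mathbb R^d$, obeys the bounds in (F3), and is supported in a cube of side $O(h)$. Then $F(p)=\int\hat F(\xi)e^{i\xi\cdot p}d\xi$ with $|\hat F(\xi)|\lesssim h^d(1+h|\xi|)^{-d-3}$. Hence $\int|\hat F|\le C'$ for a constant $C'\ge1$, and $\int|\hat F(\xi)||\xi|^2d\xi\lesssim h^{-2}$. Draw $\xi$ with density $|\hat F|/C'$, and output 0 with the remaining probability. Given $\xi$, multiply the estimator above by $e^{-d/4}\hat F(\xi)/|\hat F(\xi)|$ and output the real part. The mean is $e^{-d/4}F(p)/C'$, and the expected time is $O(h^{-2})$.

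For general $F$, take a nonnegative partition of unity $(\chi_v)_{v\in\mathbb Z^d}$, smooth at scale $h$, with $\chi_v$ supported within distance $h$ of $hv$. Let $\theta_v$ take values in $[0,1]$, be smooth at scale $h$, equal 1 within $2h$ of $hv$, and vanish beyond $3h$. Perform $2d\cdot4^j$ rounds and select $v$ with probability $\chi_v(\hat x)$. Let $\pi_v(p)$ be the overall probability of selecting $v$, and put $Z=\sum_v\pi_v\theta_v$.

By (F1), $Z$ is smooth at scale $h$. Also $Z(p)\ge\Pr_p(|\hat x-p|\le h)\ge\frac78$. Extend $F/Z$ to a function $G$ by (F3), and apply the preceding case to $\theta_vG$. The mean of the output is $\eta\sum_v\pi_v\theta_vF/Z=\eta F$. □

Now let $g:S\to(0,1]$ satisfy $\omega_k(g;p)\to0$ for every $p\in S$. For $x\in J$, let $\varepsilon_a(x)$ be the supremum of those $h\in(0,1]$ for which $g$ is within $2a$ of some quadratic on $\{q\in S:|q-x|\le h\}$. Put $\varepsilon_a(x)=0$ if there is no such $h$. This function is 1-Lipschitz in $x$ and nondecreasing in $a$. The set $U_a=\{\varepsilon_a>0\}$ is open in $J$ and contains $S$.

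LEMMA 3.2. *On $S$ we have $g=\sum_aa\,G_a$, where $G_a$ is defined on $U_a$ and is smooth at scale $\varepsilon_a(x)$ at each $x\in U_a$.*

*Proof.* Choose a maximal set of points $x_i\in U_a$ whose cubes of radius $\varepsilon_a(x_i)/20$ are disjoint. Since $\varepsilon_a$ is 1-Lipschitz, the cubes of radius $\varepsilon_a(x_i)/8$ cover $U_a$. The cubes of radius $\varepsilon_a(x_i)/4$ have bounded overlap, and $\varepsilon_a\asymp\varepsilon_a(x_i)$ on the $i$th. We obtain a nonnegative partition of unity $(\chi_i)$ on $U_a$, subordinate to these last cubes, with $\chi_i$ smooth at scale $\varepsilon_a(x_i)$.

Let $Q_i$ be a quadratic within $2a$ of $g$ at all points of $S$ within $\varepsilon_a(x_i)/2$ of $x_i$. Put $P_a=\sum_i\chi_iQ_i$, so that $|P_a-g|\le2a$ on $S$. Put $P_1=0$, regarded as the quadratic 0 with weight 1. The functions $G_a=(P_a-P_{2a})/a$ then satisfy $g=\sum_aaG_a$.

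Using primes for the objects that define $P_{2a}$, we have on $U_a$
$$P_a-P_{2a}=\sum_{i,l}\chi_i\chi'_l\,(Q_i-Q'_l).$$
If $x$ lies in the supports of $\chi_i$ and $\chi'_l$, both quadratics are within $O(a)$ of $g$ at the points of $S$ within $\varepsilon_a(x)/5$ of $x$. By (F2), $(Q_i-Q'_l)/a$ is smooth at scale $\varepsilon_a(x)$ at $x$. The same holds for $\chi_i$ and $\chi'_l$, and only $O(1)$ terms contribute. □

LEMMA 3.3. (SIMULATION FROM A SCHEDULE) *Let $g:S\to[\frac1{144},\frac12]$, and let $(n_a)$ be admissible for the array $\omega_k(g;\cdot)$. Then $g$ has a simulation with $\mathbb E_pN\lesssim\sum_aa\,n_a(p)$ for all $p\in S$.*

*Proof.* Each $k_a(p)$ is finite, so Lemma 3.2 applies, and $\varepsilon_a(p)\ge2^{-k_a(p)}$.

Fix a level $a$. Let $\pi_j(x)$ be the probability that its locator stops at stage $j$ when the bias is $x\in J$. Then $\pi_j=\lambda_j\prod_{i<j}(1-\lambda_i)$, where $\lambda_i(x)=\mathbb E_x\Lambda_i(\hat x)$. The factors lie in $[0,1]$, and by (F1) the $i$th is smooth at scale $2^{-i}$. By Leibniz's rule, the derivatives of $\pi_j$ of order $s$ are $O\big((\sum_{i\le j}2^i)^s\big)=O(2^{js})$.

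Let $\theta_j$ be a $j$-cutoff of $\{x\in J:\varepsilon_a(x)\ge4\cdot2^{-j}\}$. On $J$ it vanishes wherever $\varepsilon_a\le2\cdot2^{-j}$. Define on $U_a$
$$Z=1-\sum_j\pi_j(1-\theta_j).$$
Near $x$, only terms with $2^j\le8/\varepsilon_a(x)$ contribute. We have $0\le Z\le1$, and the bounds on derivatives of positive order form geometric series. So $Z$ is smooth at scale $\varepsilon_a(x)$ at $x$.

For $p\in S$ the locator halts, so $Z(p)=\sum_j\pi_j(p)\theta_j(p)$. This is at least $\frac12$ by Lemma 2.1(3). By density, $Z\ge\frac12$ on $U_a$. Hence $\theta_jG_a/Z$, extended by zero, is smooth at scale $2^{-j}$ throughout $J$. The constants do not depend on $a$ or $j$.

Now choose level $a$ with probability $a$ and run its locator. If it stops at stage $j$, apply Lemma 3.1 to $\theta_jG_a/Z$. The output has mean
$$\eta\sum_aa\sum_j\pi_j\theta_jG_a/Z=\eta\sum_aaG_a=\eta g.$$
By Lemma 2.1(1), the expected time is $O(\sum_aan_a(p))$. Randomized rounding turns the output into a coin of bias $y=(1+\eta g(p))/2$.

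Finally we use a theorem of Nacu and Peres [10, Theorem 2 and Proposition 21]. It states that a real analytic map from a closed subinterval of $(0,1)$ into $(0,1)$ has a simulation whose number of flips has exponential tails, uniformly on the interval. Apply it to $y\mapsto(2y-1)/\eta$ on $[\frac12+\frac\eta{288},\frac12+\frac\eta4]$. This produces a $g(p)$-coin from $O(1)$ expected copies of the $y$-coin. Wald's identity bounds the total time. □

## 4 Reduction to targets bounded away from 0 and 1

For a procedure and a point $p\in S$, let $W_n$ be the vector of heads counts after $n$ rounds, minus $np$. Define
$$X_p=\max\Big\{\sqrt N,\ \max_{n\le N}|W_n|\Big\},\qquad \varphi(x)=\min(1,x^3),\qquad r_k(p)=\mathbb E_p\,\varphi(X_p/2^k).$$
We call $r$ the *envelope* of the procedure. It satisfies
$$r_0=1,\qquad r_k/8\le r_{k+1}\le r_k,\qquad r_k\to0. \tag{4.1}$$
The next two lemmas are proved in Section 5, without using any of our algorithms.

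LEMMA 4.1. *There is a constant $\gamma\in(0,1]$ such that, if a procedure outputs a bit $Y$ with $F(p)=\Pr_p(Y=1)>0$ on $S$, then*
$$\omega_k(F;p)+h_k(F;p)\lesssim\mathbb E_p[Y\varphi(X_p/2^k)]+\Pr\nolimits_p(X_p\ge\gamma2^k).$$

LEMMA 4.2. *For every procedure and every $A\ge1$, some schedule admissible for the array $Ar_k$ has cost $O(A\,\mathbb E_pN)$ at every $p\in S$.*

Assume (C), and take $\mathcal P$ and $\Psi$ from Proposition 2.1. The function $g=f/(24\Psi)$ takes values in $[\frac1{144},\frac12]$. Let $\mathcal P^*$ be the procedure that repeats $\mathcal P$ until it outputs 1. Its expected time is $O(c(p)/\Psi(p))$. Let $R$ be its envelope.

LEMMA 4.3. *For all $p\in S$ and $k\ge0$, we have $\omega_k(g;p)\lesssim R_k(p)$.*

*Proof.* Fix $p$. Write $X$ for the variable $X_p$ of a single run of $\mathcal P$, and $X^*$ for that of $\mathcal P^*$. Every run inside $\mathcal P^*$ has $X\le2X^*$. The last run is distributed as $\mathcal P$ conditioned on $Y=1$, so
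$$\mathbb E_p[Y\varphi(X/2^k)]\le8\Psi(p)R_k .$$
Let $\beta=\Pr_p(X\ge\gamma2^k)$. Consider the first run in which either $X\ge\gamma2^k$ or $Y=1$. This gives
$$\frac{\beta}{\beta+\Psi(p)}\le\Pr\nolimits_p(X^*\ge\gamma2^{k-1})\lesssim R_k .$$
So there is a constant $\vartheta\in(0,1)$ such that $R_k\le\vartheta$ implies $\beta\lesssim\Psi(p)R_k$.

Apply Lemma 4.1 to $\Psi$, and use $\rho_k(p)\le2\Pr_p(N\ge4^k)\le2\beta$ for $f$. For both $F=f$ and $F=\Psi$ we obtain
$$\omega_k(F;p)+h_k(F;p)\lesssim R_kF(p)\qquad\text{whenever }R_k\le\vartheta. \tag{4.2}$$
After decreasing $\vartheta$, we also have (2.2) for these $k$.

If $R_k>\vartheta$ the lemma is trivial. Otherwise let $k_0\le k$ be the first index with $R_{k_0}\le\vartheta$, and put $\delta=R_k^{1/3}$. By (4.1), $2^{k_0-k}\lesssim\delta\le1$. So there is an $i\in[k_0,k]$ with $2^{i-k}\asymp\delta$.

For $i\le j\le k$, use (4.2) to choose a quadratic $Q_j$ within $O(R_j)$ of $F/F(p)$ on $B_j(p)$. Then $Q_i=O(1)$ on $B_i(p)$, and $Q_{j+1}-Q_j=O(R_j)=O(8^{k-j}\delta^3)$ on $B_{j+1}(p)$. By (F2), each derivative $\partial^sQ_k(p)$ of order $s\in\{1,2\}$ satisfies
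$$2^{-ks}|\partial^sQ_k(p)|\lesssim2^{s(i-k)}+\delta^3\sum_{j=i}^{k-1}2^{(3-s)(k-j)}\lesssim\delta^s .$$
Thus on $B_k(p)$ we can write $F/F(p)=1+F_1+F_2+O(\delta^3)$, where $F_s=O(\delta^s)$ is a homogeneous polynomial of degree $s$ in $q-p$. The quadratic
$$Q=1+(f_1-\Psi_1)+\big(f_2-\Psi_2-\Psi_1(f_1-\Psi_1)\big)$$
then satisfies $Q\cdot\Psi/\Psi(p)=f/f(p)+O(\delta^3)$ on $B_k(p)$. By (2.2), $\Psi/\Psi(p)>\frac16$ there. Hence $g=g(p)Q+O(R_k)$ on $B_k(p)$. □

PROPOSITION 4.1. *(C) implies (A).*

*Proof.* Apply Lemma 4.2 to $\mathcal P^*$. By Lemma 4.3, we obtain a schedule admissible for $\omega_k(g;\cdot)$ with cost $O(c/\Psi)$. Lemma 3.3 then simulates $g$ in expected time $O(c/\Psi)$.

Run $\mathcal P$ once. If it outputs 0, output 0. Otherwise output the result of simulating $g$. This gives a coin of bias $\Psi g=f/24$ in expected time $O(c)$. The function $1-f$ has the same defect as $f$, so we likewise obtain a coin of bias $(1-f)/24$.

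Repeatedly choose one of these two coins uniformly and flip it, until heads appears. Output 1 if the last coin chosen was the $f/24$-coin, and 0 otherwise. Each trial succeeds with probability $\frac1{48}$, and the output is 1 with probability $f(p)$. By Wald's identity, the expected time is $O(c(p))$. All components halt almost surely, including at points where $c(p)=\infty$. □

## 5 Information-theoretic lower bounds

Fix a procedure. If coin $i$ has shown $H_i$ heads in $n$ rounds, the likelihood ratio of $p+z$ to $p$ is
$$L_n(z)=\prod_{i=1}^d\Big(1+\frac{z_i}{p_i}\Big)^{H_i}\Big(1-\frac{z_i}{1-p_i}\Big)^{n-H_i}.$$
The linear term of its logarithm is $\sum_iz_iW_{n,i}/(p_i(1-p_i))$. Since $J$ is compact in $(0,1)^d$, there is a constant $C_0\ge1$ such that
$$|\log L_n(z)|\le C_0\big(|z||W_n|+n|z|^2\big). \tag{5.1}$$
This holds when $p+z\in J$, and also for complex $z$ with $|z|\le1/C_0$. Since $N\le X_q^2$, every run satisfies
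$$X_p\le X_q+|p-q|X_q^2 . \tag{5.2}$$

LEMMA 5.1. *There is a constant $C_1\ge1$ such that the following hold for all $p,q\in S$.*

1. $\sum_k4^kr_k(p)\lesssim\mathbb E_pN$.
2. *If $x>0$ and $|p-q|\le1/x$, then $\Pr_q(X_p\ge x)\lesssim\Pr_p(X_p\ge x)$.*
3. *If $|p-q|\le2^{-k}$, then $r_k(q)\le C_1r_k(p)$.*

*Proof.* We have $\sum_k4^k\varphi(X_p/2^k)\lesssim X_p^2$. Doob's $L^2$ inequality, applied to each coordinate of the stopped martingale $W$, gives $\mathbb E_pX_p^2\lesssim\mathbb E_pN$. This proves (1).

In (2) we may assume $x>1$. Let $\tau$ be the first $n$ with $n\ge x^2$ or $|W_n|\ge x$. The event $\{X_p\ge x\}=\{N\ge\tau\}$ is determined at time $\tau$. Since $\tau\le2x^2$ and $|W_\tau|\le2x$, (5.1) gives $L_\tau(q-p)\le e^{4C_0}$.

For (3), let $x\le2^k$. By (5.2) with $p$ and $q$ exchanged, $X_q\ge x$ implies $X_p\ge x/2$. So (2) gives $\Pr_q(X_q\ge x)\lesssim\Pr_p(2X_p\ge x)$. Integrating against $d\varphi(x/2^k)$ gives $r_k(q)\lesssim\mathbb E_p\varphi(2X_p/2^k)\le8r_k(p)$. □

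*Proof of Lemma 4.1.* Put $\gamma=1/(20C_0)$, $x=\gamma2^k$ and $X=X_p$. For $q=p+z\in B_k(p)$, Lemma 5.1(2) gives
$$F(q)=\mathbb E_p[YL_N(z);\,X<x]+O\big(\Pr\nolimits_p(X\ge x)\big). \tag{5.3}$$
On the event $X<x$, (5.1) gives $|\log L_N(tz)|\le\frac1{10}$ for all complex $t$ with $|t|\le x/X$. By Cauchy's estimates, $L_N(tz)$ differs on this disc by at most 8 from its Taylor polynomial of degree 2 in $t$. By the Schwarz lemma, the difference at $t=1$ is at most $8(X/x)^3\lesssim\varphi(X/2^k)$. At $t=1$ the Taylor polynomial is a quadratic in $z$, with coefficients bounded on the event $X<x$. Taking expectations in (5.3) proves the bound on $\omega_k$.

Let $V=\Pr_p(Y=1,\,X<x)$. By (5.3), $M_k\le e^{1/10}V+O(\Pr_p(X\ge x))$. Now let $q\in S$ be arbitrary and put $y=2^k|q-p|$. On the event $X<x$, (5.1) gives
$$-\log L_N(q-p)\le(y+y^2)/20\le\tfrac1{10}+y^2 .$$
Hence $F(q)\ge Ve^{-1/10-y^2}$, and so $\mu_k\ge e^{-1/10}V$. It follows that $M_k\le e^{1/5}\mu_k+O(\Pr_p(X\ge x))$. Since $e^{1/5}<2$, the inequality $M_k>2\mu_k$ forces $M_k\lesssim\Pr_p(X\ge x)$. □

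The idea of the next proof is as follows. If the procedure stops soon at a point near $q$, it must also lose some probability of continuing at $q$. These losses add up over the scales.

*Proof of Lemma 4.2.* For a level $a$ put $b=a/(2C_1A)$, and let $j_a(p)\ge1$ be the least $j$ with $r_j(p)\le b$. Define $n_a(p)=K'4^{j_a(p)}$, where the constant $K'$ is chosen below. By Lemma 5.1(1),
$$\sum_aa\,4^{j_a(p)}\le\sum_k4^{k+1}\sum_{a<2C_1Ar_k(p)}a\ \lesssim\ A\,\mathbb E_pN .$$

It remains to verify (1.1). Fix $a$ and $q$, and consider an index $k$ with $Ar_k(q)>a$. Choose $p\in B_k(q)$ minimizing $j_a(p)$, and put $D=D_k=j_a(p)-k$. The $k$th term of (1.1) is $\exp(-K'4^{D})$. By Lemma 5.1(3), $r_k(p)>2b$. Hence $D\ge1$ and $r_{k+D}(p)\le r_k(p)/2$. Using (4.1) as well, we get
$$2C_1b<r_k(q)\le C_1r_k(p)\le C_18^Db. \tag{5.4}$$

Let $\mathcal E$ be the event $X_p<2^{k+D}$. Then
$$\tfrac12r_k(p)\le r_k(p)-r_{k+D}(p)\le\mathbb E_p[\varphi(X_p/2^k);\mathcal E].$$
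Three estimates hold on $\mathcal E$.

- By (5.1), $L_N(q-p)\ge\exp(-2C_04^D)$.
- We have $\varphi(X_p/2^k)\le8\varphi(X_q/2^k)$. This is trivial if $X_q\ge2^k$, and otherwise (5.2) gives $X_p\le2X_q$.
- By (5.2), $X_q<2^{k+D}+2^{k+2D}\le2^{k+3D}$. Hence $\varphi(X_q/2^{k+4D})\le\frac18\varphi(X_q/2^k)$.

Changing the measure from $p$ to $q$ therefore gives
$$r_k(q)\lesssim r_k(p)\lesssim e^{2C_04^D}\big(r_k(q)-r_{k+4D}(q)\big). \tag{5.5}$$

Fix $D$, let $I_D$ be the set of indices under consideration with $D_k=D$, and sum (5.5) over $I_D$. By telescoping and (5.4), the differences on the right total at most $4D\,r_{\min I_D}(q)\le4DC_18^Db$. Each left side exceeds $2C_1b$. Thus $|I_D|\lesssim D8^De^{2C_04^D}$, and so $|I_D|\le e^{C_24^D}$ for a constant $C_2>0$. With $K'=C_2+1$, the sum in (1.1) is at most $\sum_{D\ge1}e^{-4^D}<\frac12$. □

*Proof of Theorem 1.1.* Under (A), Lemma 4.1 applied to $Y$ and to $1-Y$ gives $\rho_k\lesssim r_k$. Under (B) we have $\rho_k\le2r_k$, because $N\ge4^k$ implies $X_p\ge2^k$. In either case Lemma 4.2 gives (C). Propositions 2.1 and 4.1 give the converses. □

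*Proof of Theorem 1.2.* We arrange smoothed steps in a tree. Each step offers many scales, and (1.1) forces a schedule to overpay at one of them. A smaller step is placed at each of those scales, so the overpayments accumulate along some path.

*Construction.* Let $\sigma$ be smooth and nondecreasing, with $\sigma=0$ on $(-\infty,0]$ and $\sigma=1$ on $[1,\infty)$. We define the nodes $i=1,2,\dots$ in breadth-first order. Each node has a *territory* $[z-w,z+w]$ and an *epoch* $\ell\ge1$. The root has territory $J$ and epoch 1.

At node $i$ put $L=L_\ell=\lceil\exp(2^\ell)\rceil$ and $a_i=2^{-\ell}4^{-m-L}$. Here the integer $m$ is chosen so large that
$$2^{3-m}\le w,\qquad a_i\le2^{-i}w^2,\qquad a_i\le a_{i-1}/200,$$
with $a_0=1$. The node carries the function
$$g_i(x)=16a_i\big[\sigma(2^{m+L+1}(x-z))-\sigma(2^m(x-z)-2)\big].$$
It is nonnegative, vanishes outside $[z,z+w/2]$, and equals its maximum $16a_i$ on the *plateau* $[z+2^{-m-L-1},\,z+2^{1-m}]$.

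The node has one child for each $k=m,\dots,m+L$. The territory of child $k$ has center $z+2^{-k}$ and radius $2^{-m-L-2}$. These territories are disjoint and lie in the plateau. The edge to child $k$ has *price* $a_i4^k\in[2^{-\ell}4^{-L},2^{-\ell}]$. The child has epoch $\ell+1$ if, on its path from the root, the edges leaving nodes of epoch $\ell$ have total price at least $2^{-\ell}$. Otherwise it has epoch $\ell$.

Each epoch therefore contains finitely many nodes. Along any infinite path, the prices in epoch $\ell$ total between $2^{-\ell}$ and $2^{1-\ell}$.

Let $f=\frac12+\sum_ig_i$. Then $\frac12\le f\le\frac35$, so the terms $h_k$ vanish and $\rho_k=\omega_k(f;\cdot)$. The derivatives $g_i'$ have disjoint supports, and $|g_i'|+|g_i''|\lesssim2^{-\ell}$ at a node of epoch $\ell$. So the differentiated series converge uniformly, and $f$ is $C^2$.

*Part 1.* By Corollary 1.1 it suffices to show that $T(p)\lesssim1$. Distance from the quadratics is a seminorm, so $T(p)\le1+\sum_iT_i(p)$, where
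$$T_i(p)=\sum_j4^j\inf_Q\ \sup_{|x-p|\le2^{1-j}}|g_i(x)-Q(x)| .$$
Consider a single rescaled copy of $\sigma$ of height $H$, whose transition has width $v$ and lies at distance $\Delta$ from $p$. Its $j$th approximation error is $O(H\min(1,(2^{-j}/v)^3))$, and is zero when $2^{1-j}<\Delta$. It therefore contributes $O(H/\max(v,\Delta)^2)$. There are three cases.

- If $p$ is outside the territory of node $i$, then $T_i(p)\lesssim a_i/w^2\le2^{-i}$.
- If $p$ is in the territory of child $k$ of node $i$, then $T_i(p)\lesssim a_i4^k$. The corresponding edges form a path, so their prices total at most 2.
- At most one node is of neither kind, and it has $T_i(p)\lesssim a_i4^{m+L}\le1$.

Hence $T(p)\lesssim1$.

*Part 2.* Let $(n_a)$ be any admissible schedule, and fix a node $i$. For $m\le k\le m+L$, the four points $z+s2^{-k-1}$ with $s=0,1,2,3$ lie in $B_{k-1}(z)$. The values of $g_i$ there are $0,16a_i,16a_i,16a_i$. Their third difference is $16a_i$, so $\omega_{k-1}(g_i;z)\ge2a_i$.

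On the territory of node $i$, the functions of its ancestors are constant and those of unrelated nodes vanish. The functions of its descendants total less than $a_i$. Thus $\rho_{k-1}(z)>a_i$ for all $L+1$ values of $k$.

Apply (1.1) at level $a_i$ and at the point $z$. One of these $L+1$ terms is at most $1/L$. For that $k$, every $p\in B_{k-1}(z)$ satisfies
$$a_in_{a_i}(p)\ge\tfrac14\,a_i4^k\ln L .$$
In particular this holds on the territory of child $k$.

Starting from the root, always move to such a child. The nested territories have a common point $p$, and the levels $a_i$ along the path are distinct. So the cost of the schedule at $p$ is at least
$$\tfrac14\sum_{\ell\ge1}2^{-\ell}\ln L_\ell=\infty .$$
Given a simulation of $f$, apply Theorem 1.1 with $c(p)=\mathbb E_pN$. The resulting schedule has infinite cost at some $p$, and hence $\mathbb E_pN=\infty$ there. □
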